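# False Discovery Rates of Conformal Nearest-Neighbor Tests without Data Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out calibration lets every labeled example serve as both a reference and a calibration point. For monotone scores such as that of CAOS, it gives a valid p-value for one test point. We determine what it gives for a batch of $m$ test points. For monotone scores that depend on the $k$ nearest of $n$ references, under an arbitrary dissimilarity, the Benjamini–Hochberg procedure exceeds its nominal false discovery rate by a worst-case factor of $(1+o(1))\log(k+\log n)$. The same law holds for full conformal p-values, even without monotonicity. At a fixed level, the procedure is asymptotically valid when $m\ll n/(k+\log n)$. When $m\gg n/(k+\log n)$, its worst-case false discovery rate tends to one, already for the nearest-neighbor distance on the real line. We give two corrections that restore finite-sample control and keep every labeled example as a reference. The second applies to all monotone scores.

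## 1 Introduction

A simple way to judge a new observation is to compare it with a few similar labeled examples. Split conformal inference calibrates such a comparison by dividing the examples into a reference set and a calibration set. Waldron (2026) showed that Conformal Aggregation of One-Shot Predictors (CAOS) needs no such division. Its score can only decrease when references are added, and this makes leave-one-out calibration valid.

That guarantee concerns a single test point. A laboratory that screens $m$ specimens against $n$ verified ones needs a guarantee for the whole list of flagged specimens. With split conformal p-values, the Benjamini–Hochberg (BH) procedure controls the false discovery rate (FDR) of this list (Bates et al., 2023). Without splitting, each p-value is still valid, but the p-values depend on one another in a different way.

To see the difference, suppose that a rare but normal subpopulation is absent from the references. All of its members in the batch are then flagged together. A separate calibration set would usually contain some of them, whereas the leave-one-out scores contain none. A subpopulation of mass up to about $(\log n)/n$ can go unseen, and every scale of mass between $1/n$ and $(\log n)/n$ gives BH another chance to fail.

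This raises a question: *how much of the multiple-testing guarantee of split conformal inference survives when the same examples are used for reference and calibration, and what does it cost to recover the rest?*

We give three answers:

1. We bound the FDR in finite samples, with no assumption on the distribution, the dimension or the dissimilarity.
2. We match the bound with its leading constant for every neighborhood size $k$, and locate the batch size at which BH breaks down.
3. We restore exact control, by a p-value floor of optimal order for local scores and by a small change to the calibration set for all monotone scores.

## 2 Related Work

Leave-one-out nearest-neighbor ranks were proposed for anomaly detection by Zhao and Saligrama (2009), with an asymptotic analysis. Their full conformal counterparts are also classical (Vovk et al., 2005; Laxhammar and Falkman, 2014). Hennhöfer and Preisach (2024) combine leave-one-out detectors with BH and study the FDR experimentally. The finite-sample validity of a single leave-one-out p-value under monotonicity is the result of Waldron (2026).

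Existing FDR guarantees with data reuse change the scores or the procedure. Marandon et al. (2024) allow scores that are symmetric in the pooled calibration and test points. With a nearest-neighbor distance, a cluster of outliers then supplies its own neighbors. Lee et al. (2025) use full conformal e-values, and Bai and Jin (2024) use auxiliary selection sizes and pruning. For BH applied directly to the p-values studied here, the best general guarantee we know is the factor $\sum_{i\le m}1/i$ of Benjamini and Yekutieli (2001), which holds under any dependence.

Our analysis passes through the distribution of a p-value conditional on the labeled data. Bian and Barber (2023) show that it can be very poor for full conformal prediction, and Liang and Barber (2025) control it under stability. Maurer (2022) bounds the additive error of the leave-one-out estimate of missing mass in metric spaces. FDR control requires a relative bound that holds at all levels simultaneously.

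Several ingredients are known. The first step of Lemma 5.1 is the standard leave-one-out analysis of BH, used in the same form by Lim (2026) for weighted conformal p-values. Lemma 5.2 adapts the backward conditioning argument of Vovk (2002). The scan in Section 5.4 resembles the condensing rule of Hart (1968). Appendix A averages over held-out subsets, as Devroye and Wagner (1979) do. The lower bounds exploit the relation between unseen and once-seen species (Good, 1953).

## 3 Background

The labeled data $\mathcal D=(Z_1,\dots,Z_n)$ are i.i.d. from $P$, and $\mathcal D^{-i}$ omits $Z_i$. The test points are $T_1,\dots,T_m$. For $j$ in a fixed null set $\mathcal H_0$, the point $T_j$ has law $P$ and is independent of the labeled data and the other test points jointly. The remaining test points are arbitrary and may depend on the labeled data. We put $\pi_0=|\mathcal H_0|/m$. All maps are measurable, and $\log_+x=\max\{\log x,0\}$.

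A score $s(z;F)\in[-\infty,\infty]$ measures how unusual $z$ is relative to a finite multiset $F$. We write $F+w$ for $F$ with $w$ added. The score is **monotone** if $s(z;F+w)\le s(z;F)$ always.

Fix an integer $1\le k<n$ and a real function $d(w,z)$, which need not be symmetric or a metric. Define the neighborhood

$$N(z;F)=\{w:\ \text{fewer than }k\text{ points }v\in F\text{ satisfy }d(v,z)\le d(w,z)\}.$$

The score is **$k$-local** if, for some $d$, we have $s(z;F+w)=s(z;F)$ whenever $w\notin N(z;F)$. Neighborhoods shrink as $F$ grows, so any number of points outside $N(z;F)$ can be added without changing the score.

**Example 1: CAOS.** Let $d(w,z)$ be the one-shot score of $z$ under the reference $w$. The CAOS score is the sum of the $k$ smallest values of $d(w,z)$ over $w\in F$, taken to be $+\infty$ if $|F|<k$. It is monotone and $k$-local. So is the distance to the $k$-th nearest neighbor.

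**Example 2: Scores with one of the two properties.** The negative of a sum of nonnegative kernels is monotone but generally not local. A $k$-nearest-neighbor regression residual is $k$-local in the absence of distance ties, but is not monotone.

**Ranks without splitting.** The leave-one-out and full conformal ranks are

$$
\begin{aligned}
r_{\rm loo}(z)&=1+\#\{i\le n:\ s(Z_i;\mathcal D^{-i})\ge s(z;\mathcal D)\},\\
r_{\rm full}(z)&=1+\#\{i\le n:\ s(Z_i;\mathcal D^{-i}+z)\ge s(z;\mathcal D)\}.
\end{aligned}\tag{1}
$$

By exchangeability, $r_{\rm full}/(n+1)$ is a valid p-value for any score. For monotone scores $r_{\rm loo}\ge r_{\rm full}$, so $r_{\rm loo}/(n+1)$ is valid too. This comparison is Waldron's argument.

## 4 Method

**Procedure and goal.** We study the following procedure, with either rank in (1). The usual choice is $f=1$.

> **Algorithm 1: BH without data splitting**
>
> **Input:** labeled data, test points, level $\alpha\in(0,1)$, floor $f\ge1$.
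>
> 1. Set $p_j=\max\{r(T_j),f\}/(n+1)$ for $j=1,\dots,m$.
> 2. Let $R$ be the largest integer $h\ge0$ such that at least $h$ p-values are at most $\alpha h/m$.
> 3. Reject every $j$ with $p_j\le\alpha R/m$.

Its FDR is the expectation of the number of rejected nulls divided by $\max\{R,1\}$. Put

$$L=2\bigl(k+\log(n+1)\bigr),\qquad t_1=\alpha(n+1),\qquad t_0=\max\{f,\ t_1/m\},\qquad \Delta=\frac{\min\{L,t_1\}}{t_0}.$$

Whenever BH rejects, its cutoff on the rank scale lies in $[t_0,t_1]$. Thus $\log_+\Delta$ counts the scales below $L$ at which it can stop. Note that $4\le L\le4n$. We also write $c_\varepsilon=\log(1+1/\varepsilon)/\log(1+\varepsilon)$.

**The worst-case FDR.** The first two theorems give matching bounds.

**Theorem 4.1 (Upper bound).** *Let $s$ be monotone and $k$-local. For either rank and every $\varepsilon\in(0,1]$,*

$$\mathrm{FDR}\le\pi_0\alpha\,\min\Bigl\{\log_+\Delta+7,\ \ 1+3\varepsilon+\frac{1+c_\varepsilon L}{t_0}\Bigr\}.$$

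Let $\mathrm{FDR}^*$ be the supremum of the FDR over distributions, monotone $k$-local scores, null sets and outliers, with $n,m,k,\alpha,f$ and the choice of rank held fixed.

**Theorem 4.2 (Lower bound).** *Let $n\to\infty$, with $m,k,\alpha,f$ depending on $n$ so that $\alpha\ge n^{-1/2}$ and $\Delta\to\infty$. For either rank,*

$$\mathrm{FDR}^*\ge(1-o(1))\bigl(1-\Delta^{-\alpha}\bigr).$$

*If $k=O(\log n)$, the bound is attained by the CAOS score with $d(w,z)=|w-z|$ on $\mathbb R$. If $\alpha\ge1/\log^2\Delta$, it is attained with every test point null.*

Under these conditions, $\mathrm{FDR}^*\sim\alpha\log\Delta$ whenever $\alpha\log\Delta\to0$. In general, $\mathrm{FDR}^*$ is within a factor $e/(e-1)+o(1)$ of $\min\{1,\alpha\log\Delta\}$.

**Corollary 4.3.** *Let $f=1$ and $n\to\infty$, with any sequence $1\le k<n$.*

*(a) $\sup_{m,\alpha}\mathrm{FDR}^*/\alpha=(1+o(1))\log(k+\log n)$.*

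*(b) Fix $\alpha$. If $mL/n\to0$, then $\limsup\mathrm{FDR}^*\le\alpha$. If $mL/n\to\infty$, then $\mathrm{FDR}^*\to1$.*

*Proof.* We have $\alpha L/4\le\min\{L,t_1\}\le L$. For (a), the upper bound follows from $\Delta\le L$. For the lower bound, take $m=n+1$ and $\alpha=1/\log^2L$. For (b), the first condition gives $L/t_0\to0$, and the second gives $\Delta\to\infty$. ∎

For $k=n-1$ and $f=1$, we have $\Delta=\min\{m,\alpha(n+1)\}$. Monotonicity alone therefore does not improve on the Benjamini–Yekutieli factor, to first order, when $m\le\alpha(n+1)$.

**A correction for local scores.** Run Algorithm 1 at level $\alpha/(1+4\varepsilon)$ with $f=(1+c_\varepsilon L)/\varepsilon$. Theorem 4.1 then gives $\mathrm{FDR}\le\pi_0\alpha$ for all $n$ and $m$. The floor has no effect when the unfloored procedure at the same level stops at a rank cutoff of at least $f$.

The order $k+\log n$ of this floor is optimal. If $f=o(L)$ and $mL/n\to\infty$, Theorem 4.2 gives $\mathrm{FDR}^*\to1$ at every fixed level, however small.

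**A correction for all monotone scores.** Suppose there are $n+u$ i.i.d. labeled examples, written $\mathcal D+\mathcal W$. Compute the calibration scores from $\mathcal D$ as before, but score test points against all the examples. That is, replace $s(z;\mathcal D)$ by $s(z;\mathcal D+\mathcal W)$ in (1).

**Theorem 4.4 (No locality).** *Let $s$ be monotone, let $\varepsilon=u/(n+1)\in(0,1/3]$, and put $b=3\varepsilon^{-1}\log(1+1/\varepsilon)$. With either modified rank,*

$$\mathrm{FDR}\le\pi_0\alpha\,\min\{\log b+4,\ \ 1+3\varepsilon+b/t_0\}.$$

Level $\alpha/(1+4\varepsilon)$ and floor $b/\varepsilon$ again give exact control. This floor depends only on $\varepsilon$.

**Scores that are not monotone.** For full conformal p-values, the law in Corollary 4.3 extends to all local scores.

**Theorem 4.5 (No monotonicity).** *Let $s$ be $k$-local. With $r_{\rm full}$, we have $\mathrm{FDR}\le\pi_0\alpha(\log_+\Delta+C)$ for a universal constant $C$. With either rank and any $\varepsilon>0$, we have $\mathrm{FDR}\le\pi_0\alpha(1+\varepsilon+C_\varepsilon L/t_0)$, where $C_\varepsilon$ depends only on $\varepsilon$.*

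## 5 Theory: FDR Guarantees

This section proves Theorems 4.1 and 4.4. The argument rests on two facts. Monotonicity bounds the probability of several false alarms in a row when each flagged point joins the references. Locality shows that joining the references changes little, unless the flagged points are neighbors of one another.

### 5.1 Reduction to an Envelope

For a rank $r$, define the following function of the labeled data:

$$\Lambda(t)=(n+1)\,P\{z:r(z)\le t\}.$$

Validity of the p-value means $\mathbb E\Lambda(t)\le t$. We say that $r$ has an **$(a,b)$-envelope** if there is a random $G\ge0$ with $\mathbb EG\le b$ such that

$$\Lambda(t)\le at+G\qquad\text{for all }t\ge0.$$

It suffices to check this at integers $t$.

**Lemma 5.1 (Reduction).** *If $r$ has an $(a,b)$-envelope, then $\mathrm{FDR}\le\pi_0\alpha(a+b/t_0)$. If also $\mathbb E\Lambda(t)\le t$ for all $t\ge0$, then for every $x>0$,*

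$$\mathrm{FDR}\le\pi_0\alpha\Bigl(1+\log_+\frac{\min\{x,t_1\}}{t_0}+a+\frac bx\Bigr).$$

*Proof.* Let $R_j$ be the number of rejections when $p_j$ is replaced by zero. BH rejects $j$ exactly when $p_j\le\alpha R_j/m$, and then $R=R_j$. Put $\tau_j=t_1R_j/m\in[t_1/m,t_1]$. A null $T_j$ is independent of $\tau_j$ and the labeled data. Hence

$$\mathrm{FDR}=\frac\alpha m\sum_{j\in\mathcal H_0}\mathbb E\Bigl[\frac{\Lambda(\tau_j)}{\tau_j}\mathbf 1\{\tau_j\ge f\}\Bigr]\le\pi_0\alpha\,\mathbb E\sup_{t_0\le t\le t_1}\frac{\Lambda(t)}t,$$

where an empty supremum is zero. The supremum over $t\ge x$ has expectation at most $a+b/x$. Taking $x=t_0$ proves the first claim.

For the second, let $y=\min\{x,t_1\}$ and suppose $y\ge t_0$. Since $\Lambda$ is nondecreasing,

$$\sup_{t_0\le t\le y}\frac{\Lambda(t)}t\le\frac{\Lambda(y)}y+\int_{t_0}^y\frac{\Lambda(v)}{v^2}\,dv.$$

The right side has expectation at most $1+\log(y/t_0)$. ∎

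We obtain envelopes from exponential moments at single ranks.

**Lemma 5.2 (Chains of false alarms).** *Let $s$ be monotone and $\ell\ge1$ an integer. For $F\supseteq\mathcal D$, define*

$$B_\ell(F)=\bigl\{z:\ \#\{i\le n:s(Z_i;\mathcal D^{-i}+z)\ge s(z;F)\}<\ell\bigr\}.$$

*If $W_1,\dots,W_h$ are further independent draws from $P$, then*

$$\Pr\bigl(W_j\in B_\ell(\mathcal D+W_1+\dots+W_{j-1})\text{ for all }j\le h\bigr)\le\frac{\ell(\ell+1)\cdots(\ell+h-1)}{(n+1)^h}.$$

Note that $B_\ell(\mathcal D)=\{r_{\rm full}\le\ell\}$, and that $B_\ell(F)$ shrinks as $F$ grows.

*Proof.* Write $Z_{n+j}=W_j$, and let $F_j$ be the multiset of the first $n+j$ points. Put $V_i^j=s(Z_i;F_j^{-i})$ and

$$A_j=\bigl\{\#\{i\le n+j:V_i^j\ge V_{n+j}^j\}\le\ell+j-1\bigr\}.$$

For $i\le n$, monotonicity gives $V_i^j\le s(Z_i;\mathcal D^{-i}+W_j)$. On the event in the lemma, at most $\ell-1$ indices $i\le n$ are therefore counted in $A_j$. There are only $j$ other indices, so every $A_j$ occurs.

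Condition on the multiset $F_j$ and on $W_{j+1},\dots,W_h$. This determines $A_{j+1},\dots,A_h$, while $W_j$ is a uniformly chosen element of $F_j$. In any list, at most $c$ entries are matched or exceeded by at most $c$ entries, counting themselves. So $A_j$ has conditional probability at most $(\ell+j-1)/(n+j)$. Apply this for $j=1,\dots,h$ in turn. ∎

**Lemma 5.3 (All ranks at once).** *Let $0=Y_0\le Y_1\le\cdots$ satisfy $\mathbb Ee^{Y_\ell}\le Me^{\psi\ell}$ for all $\ell\ge0$, where $\psi>0$. For every $\varepsilon>0$,*

$$\mathbb E\sup_{\ell\ge0}\bigl(Y_\ell-(1+\varepsilon)\psi\ell\bigr)\le\log\bigl(M(1+1/\varepsilon)\bigr).$$

*Proof.* Put $c=(1+\varepsilon)\psi$. Since $Y$ is nondecreasing, $e^{Y_\ell-c\ell}\le(1-e^{-c})\sum_{i\ge0}e^{Y_i-ci}$ for every $\ell$. The right side has expectation at most

$$M\,\frac{1-e^{-c}}{1-e^{-\varepsilon\psi}}\le M\,\frac c{\varepsilon\psi},$$

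because $(1-e^{-x})/x$ is decreasing. Jensen's inequality finishes the proof. ∎

### 5.2 An Envelope for Local Scores

**Lemma 5.4 (Envelope).** *Let $s$ be monotone. Let $N(z)$ be sets, depending on $\mathcal D$, such that adding points outside $N(z)$ to $\mathcal D$ does not change $s(z;\mathcal D)$. For $K\ge4$, call $z$ light if $P(N(z))\le K/(n+1)$, and put $H=(n+1)P\{z\text{ is not light}\}$. For every $\varepsilon\in(0,1]$, both ranks have a $(1+3\varepsilon,\ c_\varepsilon K+\mathbb EH)$-envelope.*

*Proof.* Since $r_{\rm loo}\ge r_{\rm full}$, it suffices to treat $r_{\rm full}$. Let $B$ be the set of light points in $B_\ell(\mathcal D)$, and put $\Lambda'_\ell=(n+1)P(B)$, with $\Lambda'_0=0$. Then $\Lambda(\ell)\le\Lambda'_\ell+H$.

Given $\mathcal D$, draw $W_h,W_{h-1},\dots,W_1$ in this reverse order, and require that

$$W_j\in B\setminus\bigl(N(W_{j+1})\cup\dots\cup N(W_h)\bigr)\qquad\text{for all }j.$$

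Each point already drawn excludes mass at most $K/(n+1)$. The requirement therefore holds with probability at least $(n+1)^{-h}\prod_{j=0}^{h-1}(\Lambda'_\ell-jK)_+$. When it holds, $W_1,\dots,W_{j-1}$ lie outside $N(W_j)$, so adding them does not change the score of $W_j$. The event of Lemma 5.2 then occurs, and we obtain

$$\mathbb E\prod_{j=0}^{h-1}(\Lambda'_\ell-jK)_+\le\ell(\ell+1)\cdots(\ell+h-1).\tag{2}$$

For $x\ge0$,

$$\sum_{h\ge0}\frac{\varepsilon^h}{h!}\prod_{j=0}^{h-1}(x-j)_+=\sum_{h=0}^{\lceil x\rceil}\binom xh\varepsilon^h\ge(1+\varepsilon)^x,$$

since the Lagrange remainder has the sign of $\binom{x}{\lceil x\rceil+1}\le0$. Multiply (2) by $(\varepsilon/K)^h/h!$ and sum over $h$. This gives

$$\mathbb E(1+\varepsilon)^{\Lambda'_\ell/K}\le(1-\varepsilon/K)^{-\ell}.$$

Apply Lemma 5.3 to $Y_\ell=\phi\Lambda'_\ell$, with $\phi=\log(1+\varepsilon)/K$, $\psi=-\log(1-\varepsilon/K)$ and $M=1$. It yields $\Lambda'_\ell\le a\ell+G$ for all $\ell$, where $G\ge0$, $\mathbb EG\le c_\varepsilon K$, and

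$$a=(1+\varepsilon)\frac\psi\phi\le\frac{(1+\varepsilon)(1+\varepsilon/2)}{1-\varepsilon/4}\le1+3\varepsilon.$$

The first inequality uses $\psi\le\varepsilon/(K-\varepsilon)$ and $\log(1+\varepsilon)\ge\varepsilon/(1+\varepsilon/2)$. The second holds because the fraction is convex on $[0,1]$, with values $1$ and $4$ at the endpoints. ∎

**Lemma 5.5 (Neighborhood mass).** *If $F$ consists of $n'$ i.i.d. draws from $P$, then for every $z$ and $\rho>0$,*

$$\Pr\bigl(P(N(z;F))>\rho\bigr)\le2^{k-1}e^{-n'\rho/2}.$$

*Proof.* Assume $\rho<1$, and choose $y$ with $P\{d(\cdot,z)<y\}\le\rho\le P\{d(\cdot,z)\le y\}$. Let $X$ count the points $v\in F$ with $d(v,z)\le y$. If $X\ge k$, then $N(z;F)\subseteq\{d(\cdot,z)<y\}$. Finally, $\Pr(X\le k-1)\le2^{k-1}\mathbb E2^{-X}\le2^{k-1}(1-\rho/2)^{n'}$. ∎

### 5.3 Proof of Theorem 4.1

Use Lemma 5.4 with $N(z)=N(z;\mathcal D)$ and $K=L$. If $L\ge n+1$, then $H=0$. Otherwise $nL/(n+1)\ge L-1$, and Lemma 5.5 gives

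$$\mathbb EH\le(n+1)2^{k-1}e^{-(L-1)/2}=\tfrac{\sqrt e}2(2/e)^k<1.$$

Both ranks thus have a $(1+3\varepsilon,\ 1+c_\varepsilon L)$-envelope. The first claim of Lemma 5.1 gives the second bound of the theorem. For the first bound, take $\varepsilon=1$ and $x=L$ in the second claim. The additive constant is $1+4+(L+1)/L<7$. ∎

### 5.4 Proof of Theorem 4.4

It again suffices to treat the modified full conformal rank, for which $\Lambda(\ell)=(n+1)P(B_\ell(\mathcal D+\mathcal W))$. By monotonicity, this rank is still valid.

Fix $\ell\ge1$ and $x\in[0,n+1]$. Starting from $F=\mathcal D$, scan the points $W_1,\dots,W_u$ of $\mathcal W$. Add $W_t$ to $F$ exactly when $W_t\in B_\ell(F)$.

Fix $I\subseteq\{1,\dots,u\}$ of size $h$, and put $F_t^I=\mathcal D+\{W_i:i\in I,\ i<t\}$. If the scan adds exactly the points indexed by $I$, and $\Lambda(\ell)\ge x$, then:

1. $W_t\in B_\ell(F_t^I)$ for every $t\in I$.
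2. $P(B_\ell(F_t^I))\ge x/(n+1)$ for every $t$, because $F_t^I\subseteq\mathcal D+\mathcal W$.
3. $W_t\notin B_\ell(F_t^I)$ for every $t\notin I$.

The first two events depend only on $\mathcal D$ and $(W_i)_{i\in I}$. Given these variables, on the second event, the third has probability at most $(1-x/(n+1))^{u-h}$. By Lemma 5.2, the first has probability at most $\mathbb E\Gamma^h/(n+1)^h$, where $\Gamma$ is a standard gamma variable of shape $\ell$. Summing over $I$ gives

$$\Pr(\Lambda(\ell)\ge x)\le\mathbb E\Bigl(1+\frac{\Gamma-x}{n+1}\Bigr)^u\le e^{-\varepsilon x}(1-\varepsilon)^{-\ell}.$$

So $\varepsilon\Lambda(\ell)+\ell\log(1-\varepsilon)$ is stochastically dominated by a standard exponential variable. Using $-(1-\varepsilon)\log(1-\varepsilon)\le\varepsilon$, we get

$$\mathbb Ee^{\varepsilon(1-\varepsilon)\Lambda(\ell)}\le\varepsilon^{-1}e^{\varepsilon\ell}.$$

Lemma 5.3 now gives an envelope with slope $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$ and expected intercept at most

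$$\frac{\log\bigl((1+\varepsilon)/\varepsilon^2\bigr)}{\varepsilon(1-\varepsilon)}\le b.$$

Both bounds follow from Lemma 5.1, with $x=b$ in its second claim. ∎

**Remark.** The envelope also applies to prediction sets. The set $\{y:r_{\rm loo}((x,y))>\alpha(n+1)\}$ has miscoverage $\Lambda(\alpha(n+1))/(n+1)$ given the labeled data. For CAOS, and any level $\hat\alpha>0$ chosen after inspecting those data, the proofs above therefore give $\mathbb E[\text{miscoverage}/\hat\alpha]\le\log L+7$.

## 6 Worst-Case Constructions

This section proves Theorem 4.2. We describe a common scheme, and then realize it for $k=O(\log n)$ and for $k\ge\log(n+1)$. By passing to subsequences, these two cases suffice.

### 6.1 Unseen Cells at Many Scales

Fix $\eta\in(0,1)$ and put $\alpha'=\max\{\alpha,1/\log^2\Delta\}$. The *levels* are the integers $j$ with

$$t_0\log\Delta\le j\le t_0\Delta/\log^4\Delta.$$

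Set $\lambda_j=(1+\eta)j/\alpha'$. Then

$$\min_j\lambda_j\to\infty,\qquad\max_j\lambda_j\le\frac{2\min\{L,t_1\}}{\log^2\Delta},\qquad\sum_j\frac1{\lambda_j}\sim\frac{\alpha'\log\Delta}{1+\eta}.\tag{3}$$

Each construction has a region $\Omega$ of mass $\omega\le\alpha/2$. For each level $j$, this region contains $N_j$ *cells* of mass $\lambda_j/n$. A cell is *empty* if it contains no point of $\mathcal D$, and *single* if it contains exactly one. Let $U_j$ count the single cells of level at most $j$. We will arrange two properties.

- **(C1)** The cell counts are independent. A cell of level $j$ is empty with probability $e_j$ and single with probability $g_j$, where $e_j\to0$, $N_jg_j\to1$ and $N_je_j\lambda_j\to1$, uniformly in $j$.
- **(C2)** Every point of an empty cell of level $j$ has $r_{\rm loo}\le1+U_j$.

**Test points.** Independently, each test point is null with probability $\pi$, and is otherwise an outlier drawn from $P(\cdot\mid\Omega)$. We choose

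$$1-\pi=\Bigl(\frac{\alpha'}\alpha-1\Bigr)\frac\omega{1-\omega}\le\alpha'-\alpha\to0.$$

If $\alpha'=\alpha$, there are no outliers. On $\Omega$, the test law has density $\alpha'/\alpha$ with respect to $P$. Given all the observations, each test point is therefore null with probability at least $\pi\alpha/\alpha'$. The FDR in this model is an average over fixed null sets, so

$$\mathrm{FDR}^*\ge(1-o(1))\frac\alpha{\alpha'}\Pr(R\ge1).\tag{4}$$

Let $\mathcal E$ be the event that, for some level $j$, we have $1+U_j\le(1+\eta/2)j$, and some empty cell of level $j$ contains at least $(1+\eta/2)mj/(\alpha n)$ test points. Since $f\le j$, property (C2) makes the p-values of those points at most $(1+\eta/2)j/n$. Thus $\mathcal E$ and (C2) force $R\ge1$. Our scores are monotone, so this also holds for the smaller rank $r_{\rm full}$.

**Lemma 6.1.** *Under (C1), $\Pr(\mathcal E)\ge\dfrac{1-o(1)}{1+\eta}\bigl(1-\Delta^{-\alpha'}\bigr)$.*

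*Proof.* Some cell is empty with probability at least $1-\exp(-\sum_jN_je_j)$. By (3) and the concavity of $1-e^{-x}$, this is at least the claimed bound.

List the cells by increasing level, and condition on the identity of the first empty one. Let $j$ be its level. The other counts remain independent, and a cell of level $i$ is single with probability at most $g_i/(1-e_i)$. So $U_j$ has mean and variance at most $(1+o(1))j$.

The number of test points in the empty cell is binomial, with mean $(1+\eta)mj/(\alpha n)\ge j/t_0\ge\log\Delta$. Chebyshev's inequality, applied to both counts, shows that $\mathcal E$ has conditional probability $1-o(1)$, uniformly in the cell. ∎

Sections 6.2 and 6.3 transfer this lower bound to $\Pr(R\ge1)$. Theorem 4.2 then follows from (4), because $\eta$ is arbitrary and

$$\frac\alpha{\alpha'}\bigl(1-\Delta^{-\alpha'}\bigr)\ge(1-o(1))\bigl(1-\Delta^{-\alpha}\bigr).$$

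The last inequality is trivial if $\alpha'=\alpha$. Otherwise $\alpha'\log\Delta\to0$, and its left side is asymptotic to $\alpha\log\Delta\ge1-\Delta^{-\alpha}$.

### 6.2 CAOS on the Real Line

Suppose $k=O(\log n)$. By (3), $\max_j\lambda_j=o(\log n)$. Take $N_j=\lceil e^{\lambda_j}/\lambda_j\rceil$, so that there are $n^{o(1)}$ cells in all.

**Distribution.** Number the cells. If cell $h$ has level $j$, make it an atom of mass $\lambda_j/n$ at $10h+\delta_j$, where $\delta_j=1+1/(kj)$. The union $\Omega$ of the cells has mass $\omega=n^{-1+o(1)}\le\alpha/2$. Divide the remaining mass equally among *anchors* at the points $10h$.

**Ranks.** By a Chernoff bound, every anchor holds more than $k$ labeled points, except with probability $O(1/n)$. On this event, a labeled point at an anchor has leave-one-out score zero. A point in a cell of level $j$ that holds $c$ of its references has score $(k-c)_+\delta_j$. This equals $k+1/j$ if $c=0$, and is less than $k$ otherwise. Hence (C2) holds.

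**Cell counts.** Le Cam's (1960) inequality bounds the total variation distance between $\mathrm{Bin}(n,\omega)$ and $\mathrm{Poisson}(n\omega)$ by $n\omega^2=n^{-1+o(1)}$. Up to this error, the cell counts are independent Poisson variables with means $\lambda_j$. These satisfy (C1), with $e_j=e^{-\lambda_j}$ and $g_j=\lambda_je^{-\lambda_j}$.

Both exceptional probabilities are negligible in Lemma 6.1, since $1-\Delta^{-\alpha'}\ge1/(2\log\Delta)$ eventually and $\Delta=O(\log n)$.

### 6.3 Large Neighborhoods

Suppose $k\ge\log(n+1)$. There may now be too many cells for them to be disjoint, so we let them overlap. Put

$$\kappa=\tfrac12\min\{k,\alpha n\},\qquad J=\lceil\log\Delta\rceil,\qquad\gamma_j=\lambda_j/\kappa.$$

Since $\min\{L,t_1\}\le8\kappa$, we have $\kappa\to\infty$, and (3) gives $J\max_j\gamma_j\to0$.

**Distribution.** Let $\Omega$ be a finite binary cube of mass $\kappa/n\le\alpha/2$, and put the remaining mass on one further point. The coordinates of the cube are indexed by triples $(\beta,j,h)$, where $j$ is a level and

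$$0\le\beta\le\lfloor k/J\rfloor,\qquad1\le h\le N_{\beta,j}=\bigl\lceil\lambda_j^{-1}(1-\gamma_j)^{-\beta J}\bigr\rceil.$$

Under $P(\cdot\mid\Omega)$ the coordinates are independent, and coordinate $(\beta,j,h)$ equals one with probability $\gamma_j$. The set on which it equals one is a cell of level $j$ in *family* $\beta$. Its mass is $\lambda_j/n$.

**Score.** Let $\nu(F)$ count the points of $F$ in $\Omega$, and put $\beta(F)=\lfloor\nu(F)/J\rfloor$. If $z\notin\Omega$ or $\nu(F)\ge k$, set $s(z;F)=-k$. Otherwise set

$$s(z;F)=-\beta(F)+\max\bigl\{1/j:\ z\text{ lies in a cell of level }j\text{ in family }\beta(F)\text{ that misses }F\bigr\},$$

with $\max\emptyset=0$.

Adding a point can only remove cells from the maximum, raise $\beta(F)$ by one, or send the score to $-k$. None of these raises the score, so it is monotone. It is $k$-local for $d(w,z)=\mathbf 1\{w\notin\Omega\}$: points outside $\Omega$ never matter, and no addition matters once $\nu(F)\ge k$.

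**Ranks and cell counts.** The count $\nu=\nu(\mathcal D)$ is binomial with mean $\kappa$. Its law is unimodal, with largest atom $O(\kappa^{-1/2})$, so $J$ divides $\nu$ with probability at most $1/J+O(\kappa^{-1/2})$. With probability $1-o(1)$, therefore, $|\nu-\kappa|\le\kappa^{2/3}$ and $J$ does not divide $\nu$. Condition on such a value of $\nu$, and use the cells of family $\beta=\beta(\mathcal D)$.

We have $\nu<k$ and $\beta(\mathcal D^{-i})=\beta$ for all $i$. A leave-one-out score can thus reach $-\beta+1/j$ only if its point is alone in a cell of level at most $j$. This proves (C2).

The cell counts are independent $\mathrm{Bin}(\nu,\gamma_j)$ variables. Uniformly in $j$,

$$e_j=(1-\gamma_j)^\nu\sim(1-\gamma_j)^{\beta J},\qquad\frac{g_j}{e_j}=\frac{\nu\gamma_j}{1-\gamma_j}\sim\lambda_j,\qquad\lambda_je_j\le\lambda_je^{-\lambda_j/2}\to0.$$

These relations give (C1) with $N_j=N_{\beta,j}$. Apply Lemma 6.1 conditionally and average over $\nu$. This completes the proof of Theorem 4.2. ∎

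## 7 Conclusion

Monotonicity makes each leave-one-out p-value valid, but does not protect a batch of them. Locality limits the worst-case FDR inflation to $\log(k+\log n)$, to first order, and the excess comes from the most extreme ranks. A floor of order $k+\log n$, with a slightly reduced level, restores control. For any monotone score, omitting a fixed fraction of the references from calibration makes a constant floor sufficient.

The results have limits. The upper bounds use i.i.d. sampling, and their additive constants are not optimized. The worst-case distributions depend on $n$, and for small $k$ the FDR approaches one very slowly. For $k\gg\log n$, the matching lower bound uses a specially built score. We do not know whether the CAOS sum itself behaves better in that range.

## Impact Statement

This work is theoretical. It identifies a way in which split-free screening can flag rare but normal groups together. The corrections control the overall FDR under the stated sampling assumptions, and do not give guarantees for individual groups.

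## Appendix A: Proof of Theorem 4.5

Fix $\varepsilon\in(0,1/2]$.  We show that both ranks have a $(1+O(\varepsilon),\,O_\varepsilon(L))$-envelope. The theorem then follows from Lemma 5.1, after rescaling $\varepsilon$, because $r_{\rm full}$ is valid for every score. Write $S_i=s(Z_i;\mathcal D^{-i})$.

### A.1 The Leave-One-Out Rank

Put $u=\lfloor\varepsilon n/k\rfloor$, so that $(n+1)/(u+1)\le2k/\varepsilon$. If $u=0$, the bound $\Lambda\le n+1$ suffices. Otherwise, let $I$ be a uniformly random set of $u$ indices. Let $\mathcal D_I$ be the corresponding points and $\mathcal D_0$ the rest.

Given $I$ and $\mathcal D_0$, define

$$s_I(z;F)=\begin{cases}s(z;\mathcal D_0),&\text{if }F\text{ misses }N(z;\mathcal D_0),\\-\infty,&\text{otherwise.}\end{cases}$$

This score is monotone. Apply Lemma 5.4 to it on the sample $\mathcal D_I$, with $N(z)=N(z;\mathcal D_0)$ and $K=4+3L(u+1)/(n+1)$. Since $n-u\ge(n+1)/3$, Lemma 5.5 with $\rho=3L/(n+1)$ gives $\mathbb EH\le1$.

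By locality, the leave-one-out score of $Z_i$ under $s_I$ is either $S_i$ or $-\infty$. Hence, simultaneously for all $\tau$,

$$(u+1)P\{z:s_I(z;\mathcal D_I)>\tau\}\le(1+3\varepsilon)\bigl(1+\#\{i\in I:S_i>\tau\}\bigr)+G_I,$$

where $G_I\ge0$ and $\mathbb EG_I\le c_\varepsilon K+1$.

For $1\le\ell\le n$, let $\tau$ be the $\ell$-th largest $S_i$. Then $\{r_{\rm loo}\le\ell\}=\{s(\cdot;\mathcal D)>\tau\}$, and fewer than $\ell$ of the $S_i$ exceed $\tau$. Fix $z$, and choose $k$ points of $\mathcal D$ with the smallest values of $d(\cdot,z)$. With probability at least $1-ku/n\ge1-\varepsilon$, the set $I$ avoids all of them. In that case $s_I(z;\mathcal D_I)=s(z;\mathcal D)$.

Average over $I$, and use $u/n\le(u+1)/(n+1)$. This gives

$$(1-\varepsilon)\Lambda_{\rm loo}(\ell)\le(1+3\varepsilon)\ell+\frac{n+1}{u+1}\bigl(3+\mathbb E[G_I\mid\mathcal D]\bigr).$$

The last term has expectation at most $8(1+c_\varepsilon)k/\varepsilon+3c_\varepsilon L=O_\varepsilon(L)$. For $\ell>n$, we have $\Lambda_{\rm loo}(\ell)\le\ell$ trivially. This is the required envelope.

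### A.2 The Full Conformal Rank

Let $\rho^*=\max_iP(N(Z_i;\mathcal D^{-i}))$. Lemma 5.5 and a union bound give $\Pr(\rho^*>y)\le e^{(L-(n-1)y)/2}$. Integrating this tail gives $(n+1)\mathbb E\rho^*\le3(L+2)$.

For $\ell\ge1$, put $\ell'=\lceil(1+\varepsilon)\ell\rceil$. Suppose $r_{\rm full}(z)\le\ell$ but $r_{\rm loo}(z)>\ell'$. Then the $\ell'$ largest $S_i$ are all at least $s(z;\mathcal D)$, and adding $z$ changes more than $\ell'-\ell$ of them. By locality, $z$ lies in more than $\ell'-\ell$ of the corresponding $\ell'$ neighborhoods. By Markov's inequality, such points have mass at most $\ell'\rho^*/(\ell'-\ell)\le(1+1/\varepsilon)\rho^*$. Therefore

$$\Lambda_{\rm full}(\ell)\le\Lambda_{\rm loo}(\ell')+(1+1/\varepsilon)(n+1)\rho^*.$$

The envelope of Section A.1 thus carries over to $r_{\rm full}$. ∎
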